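# A Square-Root Barrier for One-Group Priors on Sparse Count Data, and a Prior That Crosses It

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts with many small values and a few large ones are naturally described by a two-group Gamma mixture for their Poisson means. One-group global-local priors have been proposed as a substitute, and we determine when this substitute works for multiple testing. Let $p$ be the proportion of signals and let $\beta\propto p^{C}$ be the scale of the background, where $C\ge0$ and $1/C$ is not an integer. For $C>1$, Paul and Chakrabarti (2024) showed that a one-group rule comes within a constant factor of the risk of the Bayes Oracle.

We let the data choose both the global scale and the tail index, by full Bayes or by marginal likelihood, and find a sharp transition at $\beta=\sqrt p$. With probability tending to one, the rule makes exactly the Oracle's decisions if $C>1/2$, and makes no rejection at all if $C<1/2$. Other tunings do not remove the difficulty. In a nonparametric class containing the standard priors, any prior that finds the signals when $C<1/2$ fits the data far worse than the model with no signals. For a fixed background, the best-fitting prior starts to detect at signal scale $r_*p^{-1/5}$, with $r_*$ explicit, whereas the Oracle needs only scale $\log(1/p)$.

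We then add a learned floor to the local scale of the horseshoe. The resulting fully Bayesian rule attains the Oracle risk up to $o(np)$ on both sides of the barrier, for every signal distribution.

***Keywords—*** Quasi-sparse counts, Bayes Oracle, global-local prior, multiplicity adjustment, marginal likelihood, phase transition, horseshoe.

## 1 Introduction

A central finding of sparse Bayesian inference is that a continuous shrinkage prior can do the work of a spike-and-slab prior. For normal means, Carvalho, Polson and Scott (2010) proposed testing by thresholding the posterior shrinkage weight. In the framework of Bogdan et al. (2011), this rule comes within a constant factor of the optimal Bayes risk (Datta and Ghosh, 2013; Ghosh et al., 2016), and can attain it exactly (Ghosh and Chakrabarti, 2017). Later work treats full Bayes rules and frequentist criteria (Paul and Chakrabarti, 2022; Paul, Ghosh and Chakrabarti, 2025; Banerjee, Castillo and Villers, 2026).

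Much less is known for counts. Suppose that $Y_i\sim Poi(\theta_i)$ independently for $i=1,\dots,n$, where $Y_i$ might be the number of crimes in a district or of mutations at a site. Most rates form a small but nonzero background, and a few are hotspots. Datta and Dunson (2016) called such data quasi-sparse and described them by the two-group prior
$$\theta_i\overset{iid}{\sim}(1-p)\,Ga(\alpha,\beta)+p\,Ga(\alpha,\beta+\delta),\tag{1}$$
where the second Gamma parameter is a scale. As a one-group substitute they proposed
$$\theta_i\mid s_i\sim Ga(\alpha,s_i),\qquad s_i=\tau^2\lambda_i^2,\qquad \lambda_i^2\overset{iid}{\sim}\pi .\tag{2}$$
Their test thresholds the posterior mean of $1-\kappa_i$, where $\kappa_i=1/(1+s_i)$, and they gave a bound on its type I error. Hamura, Irie and Sugasawa (2022) studied the tail robustness of (2), and learned the tail parameter of $\pi$ through a hyperprior.

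The closest work to ours is Paul and Chakrabarti (2024). They asked whether (2) can stand in for (1) and attain its optimal Bayes risk. For local densities with a fixed tail index $a>1$, they proved that the risk is within a constant factor of the optimum, assuming $\beta\propto p^C$ with $C>1$. They left open the case of a prior on $\tau$.

Two features of that result suggest that the main question remains. First, when $C>1$ the background produces almost no events, and the Oracle simply rejects every nonzero count. Second, the result holds however $\tau$ tends to zero. The reason is that the shrinkage weight of a count $y>a$ tends to $(y-a)/(y+\alpha)$, which does not involve $\tau$. So the threshold is set by the tail index, and any adjustment for multiplicity has to come from learning the shape of $\pi$. Does such learning find the right threshold? If it does not, can some other one-group prior do so?

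We answer both questions.

1. Learning the shape works exactly when $\beta\ll\sqrt p$. On that side the learned rule coincides with the Oracle, and on the other side it rejects nothing (Theorem 1).
2. The failure is a property of the priors. An inequality valid for every hyperprior and every empirical Bayes tuning shows that detection and fit are incompatible when $\beta\gg\sqrt p$ (Theorem 3).
3. For a fixed background we find the exact detection boundary and limiting risk of the best-fitting global-local prior. The boundary is of order $p^{-1/5}$ (Theorem 5).
4. Replacing $s_i=\tau^2\lambda_i^2$ by $s_i=b+\tau^2\lambda_i^2$ removes the barrier. With half-Cauchy $\lambda_i$ and a fixed hyperprior, the full Bayes rule attains the Oracle risk for arbitrary signals (Theorem 6).

The mechanism is as follows. A standard prior that reacts to a count $y$ must spread $\log s_i$ over a range of order at least $1/y$. This distorts the fit to the background, at a cost of order $n\beta^2/y^4$ in log likelihood. The signals can repay at most about $np\delta\log(1+1/\beta)$.

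Several ingredients have earlier sources. The fourth-power behaviour near a degenerate mixing law underlies the $n^{-1/4}$ rate of Chen (1995). Our chi-square expansion is a form of the orthogonal polynomial expansion of Morris (1982). Learning a tail index was also proposed, for regression, by Lee et al. (2024). The floor $b$ plays the role of the null variance in Bogdan et al. (2011). That a global parameter can learn the sparsity is the theme of Scott and Berger (2010) and van der Pas, Szabó and van der Vaart (2017). To our knowledge, the four results above are new.

Section 2 describes the Oracle and Section 3 the testing rules. Section 4 states the results, Section 5 discusses their limits, and Section 6 contains the proofs.

### 1.1 Notation

We write $L=\log n$ and $\log_+t=\log\max(t,1)$. The letters $c$ and $K$ denote positive constants that do not depend on $n$ and may change from line to line. We write $u\asymp v$ if $cv\le u\le Kv$. Inequalities are asserted for all large $n$.

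For distributions on $\{0,1,\dots\}$, $KL(P\|P')$ is the Kullback–Leibler divergence and $H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. We use the standard facts that $H^2\le KL$ and that, for any set $A$,
$$H^2(P,P')\ge\big(\sqrt{P(A)}-\sqrt{P'(A)}\big)^2\ge P(A)/2-P'(A).$$

## 2 The two-group prior and the Bayes Oracle

If $\theta\sim Ga(\alpha,s)$, the count has the negative binomial mass function
$$f_s(y)=A_y\,q(s)^y\{1-q(s)\}^{\alpha},\qquad q(s)=\frac{s}{1+s},\qquad A_y=\frac{\Gamma(y+\alpha)}{\Gamma(\alpha)\,y!}\asymp(y+1)^{\alpha-1}.\tag{3}$$
Put $\rho=q(\beta)$ and $B=\log(1/\rho)$. For each $i$ we test whether $\theta_i$ came from the first component of (1). The risk $R$ of a rule is its expected number of wrong decisions.

We speak of *Gamma signals* when (1) holds with $\delta=\delta_n$ bounded away from zero. We speak of *arbitrary signals* when the second component of (1) is any law on $[0,\infty)$, possibly depending on $n$. In both cases $g$ denotes the mass function of a signal count, and $f=(1-p)f_\beta+pg$. The Bayes Oracle rejects when $pg(Y_i)>(1-p)f_\beta(Y_i)$. Its risk is
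$$R_{\rm Opt}=n\sum_y\min\{(1-p)f_\beta(y),\,pg(y)\}.\tag{4}$$

**Assumption 1.** The shape $\alpha>0$ is fixed, $p\propto n^{-\epsilon}$ for some $\epsilon\in(0,1)$, and $\beta=b_0p^C$, where $b_0>0$, $C\ge0$ and $C\notin\{1,\frac12,\frac13,\dots\}$.

The case $C=0$ is a fixed background. At an excluded value $C=1/j$, background and signals can produce the count $j$ equally often, up to constants. Define
$$k_n=\begin{cases}k:=\lfloor 1/C\rfloor,& C>0,\\ \lceil y_*+y_*^{1/4}\rceil\ \text{ with } y_*=B^{-1}\log(1/p),& C=0.\end{cases}\tag{5}$$
We show in Section 6 that, for arbitrary signals,
$$R_{\rm Opt}=np\,\{g(Y\le k_n)+o(1)\}.\tag{6}$$

**Assumption 2.** The signals are Gamma signals. If $C>0$, then $\delta$ is fixed. If $C=0$, then $\delta/\log(1/p)$ has a limit in $(0,\infty)$.

This is the verge of detectability: by (6), $R_{\rm Opt}/(np)$ then has a limit in $(0,1)$. For comparison, the rule that never rejects has risk $np$.

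## 3 Multiple testing rules using one-group priors

A one-group prior is specified by the law $\Pi$ of the scale $s_i$. As in Paul and Chakrabarti (2024), it uses the same $\alpha$ as (1). Its marginal is $m_\Pi(y)=\int f_s(y)\,\Pi(ds)$, and its shrinkage weight is
$$w_\Pi(y)=\mathbb E_\Pi(1-\kappa_i\mid Y_i=y)=\frac{A_y}{A_{y+1}}\,\frac{m_\Pi(y+1)}{m_\Pi(y)}.\tag{7}$$
By the Cauchy–Schwarz inequality, $w_\Pi$ is nondecreasing. The log likelihood ratio against the model with no signals is
$$\Lambda(\Pi)=\sum_{i=1}^n\log\frac{m_\Pi(Y_i)}{f_\beta(Y_i)}.$$

A hyperprior $\mu$ on $\Pi$ has Bayes factor $BF(\mu)=\int e^{\Lambda}d\mu$ and posterior $Q(d\Pi)\propto e^{\Lambda(\Pi)}\mu(d\Pi)$. The posterior does not depend on $\beta$. Empirical Bayes is the case in which $\mu$ is a data-dependent point mass. With $W(y)=\int w_\Pi(y)\,Q(d\Pi)$, the testing rule is
$$\text{reject the $i$th null hypothesis if }\ \mathbb E(1-\kappa_i\mid Y_1,\dots,Y_n)=W(Y_i)>\zeta_n.\tag{8}$$
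Under (1) a null has weight $\rho$, so the cutoff should lie above $\rho$.

**Assumption 3.** If $C>0$, then $\zeta_n\to0$ and $\log\zeta_n=o(\log n)$. If $C=0$, then $\zeta_n\to\zeta\in(\rho,1)$. The cutoff may be random, provided these conditions hold uniformly on an event of probability $1-o(1/n)$.

One may take $1/\log n$ when $C>0$, and $1/2$ when $C=0$ and $\beta<1$. A single choice for all cases is $\zeta_n=1/\log(e/\hat\rho)$, where $\hat\rho=\max\{1/n,\,1-\hat f(0)^{1/\alpha}\}$ and $\hat f$ is the empirical law of the counts. On the event $E_n$ of Section 4.2, this cutoff is of order $1/L$ if $C>0$ and tends to $1/(1+B)>\rho$ if $C=0$.

**The class of priors.** We say that $\Pi$ is of *log-concave type* if $\log s$ is constant or has a log-concave density. Let $\mathcal M$ consist of these laws together with all laws having a nonincreasing density on $(0,\infty)$. The class is closed under changes of $\tau$. It contains the horseshoe, three parameter beta normal, generalized double Pareto and inverse Gamma priors. It also contains the Gauss hypergeometric prior of Datta and Dunson and the extremely heavy-tailed prior of Hamura et al. (Section 6.2).

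A family of local densities $\{\pi_a:a>0\}$ is called *standard* if it has the following properties.

- **(P1)** The variable $\log\lambda^2$ has a log-concave density.
- **(P2)** We have $\pi_a(x)\asymp x^{-a-1}$ for $x\ge1$, uniformly for $a$ in compact subsets of $(0,\infty)$.
- **(P3)** We have $\mathbb E_a|\log\lambda^2|\le Ka^{-1/2}$ for $a\ge1$.

Examples are the Pareto family, the inverse Gamma family $IG(a,a)$, and the three parameter beta normal family with both parameters equal to $a$. The last is the horseshoe at $a=1/2$. We consider two ways of learning the prior.

- **(FB)** In (2), take a standard family and give $a$ and $\tau$ independent half-Cauchy priors.
- **(EB)** Take any subclass of $\mathcal M$ that contains the laws of $\tau^2\lambda^2$, for all $a$ and $\tau$, from some standard family. Let $\hat\Pi$ maximize the log likelihood over this subclass to within $1$.

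Thus (EB) ranges from two-parameter fits to nonparametric maximum likelihood over $\mathcal M$.

**The floored horseshoe.** The prior we propose is
$$\theta_i\mid s_i\sim Ga(\alpha,s_i),\qquad s_i=b+\tau^2\lambda_i^2,\qquad\lambda_i\overset{iid}{\sim}C^+(0,1).\tag{9}$$
Here $(b,\tau)$ has a fixed density on $(0,\bar b]\times(0,1]$ that is bounded away from zero, and $\bar b$ is any constant larger than $b_0$. Given $(b,\tau)$, the law of $s_i$ is continuous and unimodal, but it lies outside $\mathcal M$.

## 4 Theoretical results

Section 4.1 contains the main results. They rest on the inequalities of Section 4.2 and the error bounds of Section 4.3.

### 4.1 Asymptotic Bayes risk under sparsity

**Theorem 1.** *Under Assumptions 1–3, let rule (8) be based on (FB) or (EB).*

*(a) If $C>1/2$, then with probability $1-o(1/n)$ all $n$ decisions agree with those of the Oracle. Hence $R=R_{\rm Opt}+o(1)$.*

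*(b) If $C<1/2$, then with probability $1-o(1/n)$ no hypothesis is rejected. Hence $R=np+o(1)$.*

*In particular, $R/R_{\rm Opt}\to1$ if and only if $\beta^2/p\to0$.*

**Remark 2.** The background produces about $n\beta^2$ counts equal to two. So the barrier is the point at which these counts outnumber the signals. Beyond it, the likelihood uses the tail index to fit the background, and the signals are shrunk along with everything else.

One might hope to avoid part (b) with a different hyperprior. The next result shows what any such attempt must cost.

**Theorem 3.** *Suppose that Assumption 1 holds with Gamma signals, and fix $\eta>0$. With probability $1-o(1/n)$, simultaneously for all probability measures $\mu$ on $\mathcal M$ and all $y\ge1$,*
$$W(y)\ge(1+\eta)\rho\quad\Longrightarrow\quad\log BF(\mu)\le K\,np\,\delta B-c\,\frac{n\beta^2}{y^4}.\tag{10}$$

Since the statement is simultaneous, $\mu$ may depend on the data and even on the true parameters. Suppose $C<1/2$ and Assumption 2 holds. Then any tuning whose weights react to counts near the Oracle threshold has $BF\le\exp(-cn\beta^2/L^4)$. The data overwhelmingly prefer the model in which no hotspot exists.

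**Corollary 4.** *Suppose that Assumptions 1 and 3 hold with $C<1/2$ and with Gamma signals satisfying $\delta=o(\Delta_n)$, where $\Delta_n=\{\beta^2/(pB)\}^{1/5}$. Let $\mu$ be any possibly data-dependent hyperprior on $\mathcal M$ such that $BF(\mu)\ge e^{-np}$ with probability $1-o(1/n)$. Then $R/(np)\to1$.*

By (6), the Oracle risk is already $o(np)$ when $\delta/\log(1/p)\to\infty$. The ratio $R/R_{\rm Opt}$ therefore diverges over a polynomially long range of signal strengths.

For a fixed background, the fifth root is the exact order, and the constant can be found. Let $Z\sim Ga(\alpha,1)$ and define
$$U(x)=\mathbb E\log_+\frac{Z-x}{\beta x},\qquad G(x)=\int_x^\infty U(t)\,dt,\qquad r_*^5=\frac{\alpha(\alpha+1)\rho^2}{4\sup_{x>0}x^4G(x)}.\tag{11}$$

**Theorem 5.** *Suppose that Assumptions 1 and 3 hold with $C=0$ and with Gamma signals satisfying $\delta p^{1/5}\to r\in(0,\infty)$. Use (EB) over any subclass of $\mathcal M$ containing the Pareto laws, for example $\mathcal M$ itself. Then*
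$$\frac{R}{np}\to\begin{cases}1,&r<r_*,\\ \mathbb P\{Z\le x_r/(1-\zeta)\},&r>r_*,\end{cases}\tag{12}$$
*where $x_r$ is the smaller root of $x^5U(x)=\alpha(\alpha+1)\rho^2/r^5$. The limit jumps at $r_*$ and tends to zero as $r\to\infty$.*

Our last main result shows that the floor repairs all of this.

**Theorem 6.** *Suppose that Assumptions 1 and 3 hold with arbitrary signals. The full Bayes rule (8) based on the floored horseshoe (9) satisfies*
$$R=R_{\rm Opt}+o(np).$$
*In particular, $R/R_{\rm Opt}\to1$ under Assumption 2, on both sides of the barrier. The conclusion remains true if the shape in (9) is also learned, through an independent prior density bounded away from zero on a compact subinterval of $(0,\infty)$ with $\alpha$ in its interior.*

**Remark 7.** The hyperprior in Theorem 6 does not depend on $n$, $p$ or the signal law. In (2), the parameter $\tau$ has to locate the background, and so it is not free to measure sparsity. In (9) the floor locates the background. The proof shows that the posterior then places $\tau$ at $p\,n^{o(1)}$ whenever a positive fraction of the signals is detectable.

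### 4.2 Concentration inequalities for the local scale

Write $V=\log(s/\beta)$. For $\Pi$ of log-concave type, let $\sigma$ be the standard deviation of $V$ and put $d(\Pi)=|\mathbb EV|+\sigma$. The following deterministic result says that a prior in $\mathcal M$ which fits the background is nearly degenerate, and therefore cannot react to moderate counts.

**Theorem 8.** *The following hold uniformly over $0<\beta\le b_0$ and $\Pi\in\mathcal M$.*

*(a) There is $e_0>0$ such that, if $H(m_\Pi,f_\beta)\le e_0\beta$, then $\Pi$ is of log-concave type and $d(\Pi)\le K\{H(m_\Pi,f_\beta)/\beta\}^{1/2}$.*

*(b) For each $\eta>0$ there is $c>0$ such that, if $y\ge1$ and $w_\Pi(y)\ge(1+\eta)\rho$, then $H^2(m_\Pi,f_\beta)\ge c\beta^2/y^4$.*

Let $n_0$ and $n_1$ be the numbers of nulls and signals, and let $\hat f_0$ be the empirical law of the null counts. Split $\Lambda=\Lambda_0+\Lambda_1$ into the sums over nulls and over signals. For a sufficiently large constant $K_0$, put $S=\{0,\dots,\lfloor K_0L\rfloor\}$. Let $E_n$ be the event on which the following hold.

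1. We have $|n_1-np|\le(np)^{2/3}$.
2. All null counts lie in $S$, and $KL(\hat f_0\|f_\beta)\le L^3/n$.
3. For Gamma signals, the signal counts have sum at most $K_0np\delta$ and maximum at most $K_0\delta L$. If $\delta$ is fixed, then also $KL(\hat f\|f)\le L^3/n$.

When the cutoff is random, we intersect $E_n$ with the event in Assumption 3.

The exact constant in Theorem 5 requires the exact cost of spreading the prior. Write $\xi=s/\beta-1$, and let $\mathbb E'$ denote expectation under $\Pi$ conditioned on $|\xi|\le1/2$.

**Theorem 9.** *Suppose that Assumption 1 holds with $C=0$ and $\delta\asymp p^{-1/5}$, and fix $K_1$. Uniformly on $E_n$, and uniformly over $\Pi$ of log-concave type with $d(\Pi)\le K_1/\delta$,*
$$\Lambda_0(\Pi)=-\big(\tfrac12+o(1)\big)\,n\chi^2+O(L^4),\qquad\text{where }\ \chi^2=\sum_{j\ge1}A_j\rho^j(\mathbb E'\xi^j)^2.\tag{13}$$

### 4.3 Type I and type II error bounds for the floored horseshoe

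Let $t_1$ and $t_2$ be the two error probabilities averaged over $i$, so that $R=n\{(1-p)t_1+pt_2\}$.

**Theorem 10.** *In the setting of Theorem 6, $t_1=o(p)$ and $t_2\le g(Y\le k_n)+o(1)$.*

## 5 Concluding remarks and scope for future work

A one-group prior can replace the two-group prior for quasi-sparse counts, with no first-order loss in risk. The usual scale mixtures, with shape learned as in (FB) or (EB), do so only when the background is below $\sqrt p$. The floored horseshoe does so throughout.

The results have limits. They are asymptotic, and we report no numerical experiments. A fifth root grows slowly, so at moderate $p$ the gap between $p^{-1/5}$ and $\log(1/p)$ is much smaller than the orders suggest. The negative results use the same $\alpha$ in (1) and (2), and learning $\alpha$ within (2) may move the barrier. They also concern cutoffs separated from the null weight $\rho$. A cutoff tuned to within $o(\rho)$ of $\rho$ can encode any threshold on the counts, but then the cutoff does the testing and the prior plays no part. We have not treated the values $C=1/j$.

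It would be natural to look for the corresponding barriers in the other families of Morris (1982), where expansions like (13) are available.

## 6 Proofs

### 6.1 Proofs of the theorems

We begin with three elementary facts and three lemmas. From (3),
$$\Big|\frac{\partial\log f_s(y)}{\partial\log s}\Big|=|y-(y+\alpha)q(s)|\le y+\alpha,\tag{14}$$
$$f_{s'}(y)\ge\Big(\frac{1+s}{1+s'}\Big)^\alpha f_s(y)\qquad\text{for }s'\ge s.\tag{15}$$
Fix $s_0\ge1$. For $s_0(y+1)\le s\le2s_0(y+1)$ we have $q(s)^y\ge e^{-1}$, and so $f_s(y)\ge c/(y+1)$. Therefore, for bounded $a$, if $\Pi$ has density at least $Ms^{-a-1}$ on $[s_0,\infty)$, then
$$m_\Pi(y)\ge cM(y+1)^{-a-1}\qquad\text{for all }y.\tag{16}$$

**Lemma 11** (Lovász and Vempala, 2007, Lemmas 5.5 and 5.7). *If $X$ has a log-concave density, mean $0$ and variance $1$, then its density is at most $1$, and $\mathbb P(|X|>t)\le e^{1-t}$ for all $t>0$.*

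In particular, for each $\gamma<1$, the moment $\mathbb Ee^{\gamma|X|}$ is bounded uniformly over such $X$.

**Lemma 12.** *Under Assumption 1, $\mathbb P(E_n^c)=o(1/n)$. On $E_n$, for every $\Pi$,*
$$\Lambda_0(\Pi)\le2L^3-\tfrac n4H^2(m_\Pi,f_\beta),\tag{17}$$
*and this remains true with any mass function in place of $m_\Pi$. For Gamma signals we also have*
$$\Lambda_1(\Pi)\le Knp\,\delta B.\tag{18}$$

*Proof.* Condition 1 follows from Bernstein's inequality. The null counts, and the Gamma signal counts divided by $\delta$, have moment generating functions bounded uniformly in $n$ near zero. Chernoff's bound gives the statements about maxima and sums.

A sample of size $N$ from $P$ has a given empirical law $P'$ with probability at most $e^{-N\,KL(P'\|P)}$ (Cover and Thomas, 2006, Section 11.1). There are $e^{O(L^2)}$ empirical laws supported on $[0,KL]$. A union bound gives the two divergence conditions.

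Next, $\Lambda_0=n_0\{KL(\hat f_0\|f_\beta)-KL(\hat f_0\|m_\Pi)\}$, and
$$KL(\hat f_0\|m_\Pi)\ge H^2(\hat f_0,m_\Pi)\ge\tfrac12H^2(m_\Pi,f_\beta)-L^3/n.$$
Since $n/2\le n_0\le n$, this gives (17). Finally, $m_\Pi(y)\le A_y$, so $\log\{m_\Pi(y)/f_\beta(y)\}\le yB+\alpha\log(1+\beta)$. Summing over signals gives (18), because $\delta$ and $B$ are bounded away from zero. ∎

**Lemma 13.** *Let $m$ be the marginal of (9) given $(b,\tau)$. Put $v=\tau^2\lambda^2$ and $h(y)=(y+1)^{-3/2}$. Uniformly over $b\le\bar b$, $\tau\le1$ and $0<u\le1$,*
$$m(y)\ge(1-K\tau)f_b(y),\qquad m(y)\ge c\tau h(y),\tag{19}$$
$$\mathbb E\big[f_{b+v}(y)\mathbf 1\{v>ub\}\big]\le Ku^{-3/2}\tau h(y)\qquad(y\ge1),\tag{20}$$
$$m(y)\le2^\alpha f_{(1+u)b}(y)+Ku^{-3/2}\tau h(y).\tag{21}$$

*Proof.* The density of $v$ is $\tau/\{\pi\sqrt v(\tau^2+v)\}$. It is at most $\tau v^{-3/2}$, and it is at least $c\tau v^{-3/2}$ for $v\ge1$. By (15),
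$$m(y)\ge f_b(y)\,\mathbb E(1+v)^{-\alpha}\ge(1-K\tau)f_b(y).$$
The second bound in (19) follows from (16).

If $v>ub$, then $s=b+v\le2v/u$. So the left side of (20) is at most
$$Ku^{-3/2}\tau\int_0^\infty f_s(y)s^{-3/2}ds=Ku^{-3/2}\tau A_y\,\mathrm{Beta}\big(y-\tfrac12,\alpha+\tfrac12\big)\le Ku^{-3/2}\tau h(y).$$
If $v\le ub$, then (15) gives $f_{b+v}\le2^\alpha f_{(1+u)b}$. This proves (21) for $y\ge1$. For $y=0$, use $m(0)\le f_b(0)$. ∎

**Proof of (6).** If $C>0$, then $(1-p)f_\beta(y)\ge c\beta^k>p$ for $y\le k$, while $f_\beta(Y>k)\le K\beta^{k+1}=o(p)$. Now apply (4).

If $C=0$, then $\rho^{y_*}=p$. By (3), $(1-p)f_\beta(y)>p$ for $y\le y_*-y_*^{1/4}$, and $f_\beta(Y>k_n)=o(p)$. Every Poisson mixture satisfies $g(y)\le y^ye^{-y}/y!\le y^{-1/2}$. Hence the $O(y_*^{1/4})$ remaining counts have $g$-probability $o(1)$. ∎

**Proof of Theorem 8.** (a) Put $m=m_\Pi$ and $e_1=H(m,f_\beta)/\beta$. For $j=0,1,2$ we have $f_\beta(j)\ge c\beta^2$, and so $m(j)=f_\beta(j)\{1+O(e_1)\}$. Let $\Pi_0(ds)=(1+s)^{-\alpha}\Pi(ds)/m(0)$. For $j=1,2$,
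$$\int q(s)^j\,\Pi_0(ds)=\frac{m(j)}{A_j\,m(0)}=\rho^j\{1+O(e_1)\}.$$
Hence $\int(q/\rho-1)^2d\Pi_0\le Ke_1$. Since $\rho$ is bounded away from one, Chebyshev's inequality shows that, for small $e_0$, a set $I=\{|V|\le K\sqrt{e_1}\}$ has $\Pi_0(I)\ge0.9$. On $I$ we have $m(0)(1+s)^\alpha=1+O(\sqrt{e_1})$, and so $\Pi(I)\ge3/4$.

A nonincreasing density gives $I$ mass at most $1-\exp(-2K\sqrt{e_1})$, which is less than $3/4$ for small $e_0$. Thus $\Pi$ is of log-concave type. If $\sigma>0$, Lemma 11 bounds the density of $V$ by $1/\sigma$, and so $\sigma\le K\sqrt{e_1}$. The event $|V-\mathbb EV|\le2\sigma$ also has probability at least $3/4$, so it meets $I$. Therefore $|\mathbb EV|\le K\sqrt{e_1}$.

(b) Suppose that $H(m,f_\beta)\le c_1\beta/y^2$ with $c_1$ small. By (a), $d(\Pi)\le K\sqrt{c_1}/y$, and so $(y+\alpha+1)\sigma\le1/2$. Put $X=V-\mathbb EV$ and $s_1=\beta e^{\mathbb EV}$. We have $q(s)\le q(s_1)e^{|X|}$. By (14), Lemma 11 and Jensen's inequality,
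$$\frac{w_\Pi(y)}{q(s_1)}-1\le\frac{\mathbb E\big[|X|e^{(y+\alpha+1)|X|}\big]}{\mathbb Ee^{-(y+\alpha)|X|}}\le K\sigma .$$
Also $q(s_1)\le\rho e^{|\mathbb EV|}$. Hence $w_\Pi(y)\le(1+K\sqrt{c_1})\rho$, which is less than $(1+\eta)\rho$ for small $c_1$. ∎

**Proof of Theorem 9.** Let $m'(y)=\mathbb E'f_s(y)$ and $D=m'/f_\beta-1$. A direct calculation gives $q(3\beta/2)^2<\rho$. So for $|\xi|,|\xi'|\le1/2$ we may sum the negative binomial series to obtain
$$\sum_y\frac{f_{\beta(1+\xi)}(y)f_{\beta(1+\xi')}(y)}{f_\beta(y)}=(1-\rho\xi\xi')^{-\alpha}=\sum_{j\ge0}A_j(\rho\xi\xi')^j.$$
Integrating over independent $\xi$ and $\xi'$ gives $\sum_yf_\beta D^2=\chi^2$.

Since $m'(y)\le A_yq(3\beta/2)^y$, we have $\sum_{y\notin S}(m'^2/f_\beta+f_\beta)\le n^{-3}$ for large $K_0$. Therefore
$$\sum_Sf_\beta D=O(n^{-3}),\qquad\sum_Sf_\beta D^2=\chi^2+O(n^{-3}).$$

By Lemma 11, $|m_\Pi-m'|\le\Pi(|\xi|>1/2)\le Ke^{-c\delta}$, while $f_\beta\ge n^{-K}$ on $S$. Since $L\,d(\Pi)\to0$, (14) and Lemma 11 show that $m_\Pi/f_\beta\to1$ uniformly on $S$. Thus $\sup_S|D|\to0$, and on $S$,
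$$\log(m_\Pi/f_\beta)=D-\big(\tfrac12+o(1)\big)D^2+O(n^{-3}).$$

Put $\omega=L^3/n$, so that $H^2(\hat f_0,f_\beta)\le\omega$. For $j=1,2$, the Cauchy–Schwarz inequality gives
$$\sum_S|\hat f_0-f_\beta|\,|D|^j\le2\sqrt\omega\,\chi+\omega\le\chi^2/L+2L\omega .$$
Summing the expansion over the nulls, and using $n_0/n\to1$, proves (13). ∎

**Proof of Theorem 10.** The event $E_n^c$ contributes $o(1)$ to the expected number of errors, so we work on $E_n$. We first treat known $\alpha$.

*Step 1: locating the posterior.* Put $\bar f=f_\beta+ph$. Up to a term free of $(b,\tau)$, the log likelihood equals
$$\tilde\Lambda=\Lambda_0+\sum_{\rm signals}\log\frac{m(Y_i)}{\bar f(Y_i)}.$$
For $b\in[\beta,\beta+p]$ and $\tau\in[p,2p]$, (15) and (19) give $m\ge(1-Kp)f_\beta$ and $m\ge c\bar f$. Hence $\tilde\Lambda\ge-Knp$ on a set of prior mass at least $cp^2$. So, for a suitable $K_2$, the set $\mathcal A=\{\tilde\Lambda\ge-K_2np\}$ satisfies $Q(\mathcal A^c)\le e^{-np}$.

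It now suffices to bound the weight $w$ uniformly on $\mathcal A$. By (17), on this set,
$$0\le\tfrac n4H^2(m,f_\beta)\le Knp+\sum_{\rm signals}\log\frac{m(Y_i)}{\bar f(Y_i)}.\tag{22}$$

*Step 2: bounds on $b$ and $\tau$ when $C<1$.* By (19),
$$H^2(m,f_\beta)\ge m(S^c)/2-f_\beta(S^c)\ge c\tau L^{-1/2}-n^{-3}.\tag{23}$$
By (21) we have $m\le Kh$, and so $m/\bar f\le K/p$. Then (22) and (23) give $H^2(m,f_\beta)\le KpL$ and $\tau\le KpL^{3/2}$.

Applying the Hellinger bound to the set $\{Y\ge1\}$ gives $|m(0)-f_\beta(0)|\le K(\sqrt{\beta pL}+pL)$. Also $|m(0)-f_b(0)|\le K\tau$. Since $C<1$, it follows that $|b/\beta-1|\le n^{-c}$.

Now take $u=1/L$ in (21). By (14), $f_{(1+u)b}\le Kf_\beta$ on $S$. Off $S$ we have $f_{(1+u)b}\le p^2h$ for large $K_0$. Therefore
$$m\le KL^{3/2}\{f_\beta+(\tau+p^2)h\}.\tag{24}$$
In particular $m/\bar f\le KL^3$. Using (22) and (23) again,
$$\tau\le Kp\sqrt L\log L.\tag{25}$$

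*Step 3: type I error when $C<1$.* If $C>0$, then (7), (19) and (21) with $u=1$ give
$$w(k)\le K(\beta^{k+1}+\tau)/\beta^k\le n^{-c}.$$
So only counts above $k$ are rejected, and $f_\beta(Y>k)=o(p)$.

If $C=0$, let $y_1$ be the largest $y$ with $f_\beta(y)\ge p/\sqrt L$. Then $y_1\asymp L$, and $m(y_1)\ge cp/\sqrt L$ by (19) and (14). For fixed $u$, (20) and (25) give
$$\mathbb P(v>ub\mid Y=y_1,b,\tau)\le Ku^{-3/2}L^{-1/2}\log L\to0 .$$
Hence $w(y_1)\le\rho+o(1)$. So only counts above $y_1$ are rejected, and $f_\beta(Y>y_1)\le Kp/\sqrt L$.

*Step 4: type II error when $C<1$.* Let $N$ be the number of signals with count above $k_n$. If $N<npL^{-1/8}$, missing all of them costs only $o(np)$. Suppose that $N\ge npL^{-1/8}$.

By (3) and (5), $f_\beta(y)\le\eta_n\,p\,h(y)$ for all $y>k_n$, where $\eta_n=\exp(-cL^{1/4})$. By (24), these $N$ signals have $m/\bar f\le KL^{3/2}(2\eta_n+\tau/p)$. Thus (22) gives
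$$0\le Knp\log L+N\log(2\eta_n+\tau/p).$$
It follows that $\tau\ge p\exp(-L^{1/6})$. At $y=k_n+1$ we therefore have $f_\beta(y)=o(\tau h(y))$.

If $C>0$, then $m(k+1)\le K\tau$ by (21) and $m(k+2)\ge c\tau$ by (19). So $w(k+1)\ge c$.

If $C=0$, fix $M$ and split according to whether $v\le b/L$. Since $\mathbb P(v>b/L)\le K\tau\sqrt L$ and $y\asymp L$,
$$\mathbb E\big[f_s(y)\mathbf 1\{s\le M\}\big]\le Kf_\beta(y)+K\tau\sqrt L\,A_yq(M)^y=o(\tau h(y)).$$
By (19), the posterior probability of $s\le M$ given the count $y$ tends to zero. Hence $w(y)\to1$.

In both cases every count above $k_n$ is rejected.

*Step 5: the case $C>1$.* Here $k_n=0$. By (21),
$$m(y)\le K(b+\tau)h(y)\quad(y\ge1),\qquad m(y)\le K(b^2+\tau)h(y)\quad(y\ge2).$$
Also $1-m(0)\ge\max\{1-f_b(0),m(1)\}\ge c(b+\tau)$, and so $H^2(m,f_\beta)\ge c(b+\tau)-Kp$. With $x=(b+\tau)/p$, (22) gives $x\le K+K\log(1+x)$. Thus $b+\tau\le Kp$ and $w(0)\le Kp$. Zero counts are not rejected, so $t_1\le K\beta+o(1/n)=o(p)$.

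For $t_2$ we argue along subsequences. There is nothing to prove if $g(Y\ge1)\to0$, so suppose that $g(Y\ge1)\ge\eta>0$. A Poisson variable satisfies $\mathbb P(Y\ge2)\ge\mathbb P(Y\ge1)^2/2$, since this is equivalent to $\sinh\theta\ge\theta$. By Jensen's inequality, $g(Y\ge2)\ge\eta^2/2$.

With probability tending to one, at least $\eta^2np/4$ signals therefore have count at least two. For these, $m/\bar f\le K(p+\tau/p)$, and for the others $m/\bar f\le K$. So (22) forces $\tau\ge cp$, with $c$ depending on $\eta$. Then $w(1)\ge c$, and all nonzero counts are rejected.

*Step 6: unknown shape.* Write $\alpha'$ for the shape in the prior and $f'_s$ for the corresponding version of (3). Lemma 13 holds uniformly in $\alpha'$. In Step 1, add the restriction $\alpha'\in[\alpha,\alpha+p]$. Since $A_y$ is nondecreasing in the shape, the same lower bounds hold on a set of prior mass at least $cp^3$. The only other change is in locating $b$ in Step 2.

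If $C=0$, then (19) gives $\sum_y|m-f'_b|\le K\tau$, and so $f'_b(y)=f_\beta(y)+O(n^{-c})$. The identity $(y+1)f'_b(y+1)/f'_b(y)=(y+\alpha')q(b)$ at $y=0,1$ yields $(\alpha',b)=(\alpha,\beta)+O(n^{-c})$. Hence $f'_b\asymp f'_{(1+1/L)b}\asymp f_\beta$ on $S$.

If $0<C<1$, the comparison at $y=0$ gives $b\asymp\beta$. Then $f'_b(k)\asymp\beta^k$. Splitting at $y=\lceil3/C\rceil$ also gives $f'_{2b}\le K(f_\beta+p^2h)$.

These are the properties used in (24) and in Steps 3 and 4. ∎

**Proof of Theorem 3.** Work on $E_n$, and let $\mathcal B=\{\Pi\in\mathcal M:w_\Pi(y)\ge(1+\eta/2)\rho\}$. By Theorem 8(b), (17) and (18),
$$\Lambda(\Pi)\le Knp\,\delta B-cn\beta^2/y^4\qquad\text{for all }\Pi\in\mathcal B.$$
Since $W(y)\le(1+\eta/2)\rho+Q(\mathcal B)$, the hypothesis of (10) implies $Q(\mathcal B)\ge\eta\rho/2$. Therefore
$$BF(\mu)=\frac{\int_{\mathcal B}e^\Lambda d\mu}{Q(\mathcal B)}\le\frac2{\eta\rho}\exp\Big(Knp\,\delta B-\frac{cn\beta^2}{y^4}\Big).$$
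The first factor is $e^{O(B)}$ and can be absorbed into $K$. ∎

**Proof of Corollary 4.** Assumption 3 gives $\zeta_n\ge(1+\eta)\rho$ for some $\eta>0$. By (10), with probability $1-o(1/n)$, every rejected count is at least
$$y_n=c\Big(\frac{\beta^2}{p\,\delta B}\Big)^{1/4}=c\,\delta\Big(\frac{\Delta_n}{\delta}\Big)^{5/4}.$$
We have $y_n\ge c\Delta_n\ge n^c$, so no null is rejected on $E_n$. Also $y_n/\delta\to\infty$, so $g(Y\ge y_n)\to0$. ∎

**Proof of Theorem 1.** We work on $E_n$.

(a) Here $k\in\{0,1\}$. By the comparisons in the proof of (6) and the monotone likelihood ratio, the Oracle rejects exactly the counts above $k$. We have
$$f(k)\asymp\beta^k,\qquad f(k+1)\asymp f(k+2)\asymp p,\qquad f(y)\le Kp\,(y+1)^{-3}\quad(y>k).$$
Since $H^2(\hat f,f)=o(p)$, it follows that $\hat f(y)\asymp f(y)$ for $y\le k+2$, and that $\hat f(Y>k)\le Kp$.

We first find a set of $(a,\tau)$, of prior mass at least $n^{-K}$, on which the marginal $m$ satisfies
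$$|m(y)-f(y)|\le Kp\quad(y\le k),\qquad m(y)\ge cf(y)\quad(y>k).\tag{26}$$

If $C>1$, take $a\in[\frac12,\frac12+\frac1L]$ and $\tau\in[p,2p]$. Then $\tau^{2a}\asymp p$, and (P2) gives $1-m(0)\le K\,\mathbb E\min(s,1)\le Kp$.

If $1/2<C<1$, take $a\in[\frac1C,\frac1C+\frac1L]\subset(1,2)$, and take $\tau$ such that $\mathbb Es=\tau^2\mathbb E_a\lambda^2\in[\beta,\beta+p]$. Again $\tau^{2a}\asymp p$, and (P2) gives $\mathbb E\min(s,s^2)\le Kp$. For all $s$,
$$|f_s(0)-1+\alpha s|+|f_s(1)-\alpha s|\le K\min(s,s^2).$$
Hence $m(0)=1-\alpha\beta+O(p)$ and $m(1)=\alpha\beta+O(p)$. The same expansions hold for $f$, because $\beta^2=o(p)$.

In both cases (16) gives the second part of (26).

On this set,
$$KL(\hat f\|m)\le KL(\hat f\|f)+\sum_y\hat f(y)\frac{(f(y)-m(y))_+}{m(y)}\le Kp.$$
The likelihood is proportional to $\exp\{-nKL(\hat f\|m_\Pi)\}$. So, after enlarging $K$, both (FB) and (EB) give posterior mass at least $1-e^{-np}$ to $\{\Pi:KL(\hat f\|m_\Pi)\le Kp\}$.

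This divergence is the sum of the nonnegative terms $m_\Pi-\hat f-\hat f\log(m_\Pi/\hat f)$, so each term is at most $Kp$. For $y=k,k+1,k+2$ we have $\hat f(y)\ge cp$, and hence $m_\Pi(y)\asymp\hat f(y)$. By (7),
$$W(k)\le Kp/\beta^k+e^{-np}\le n^{-c}<\zeta_n<c\le W(k+1).$$
Thus rule (8) is the Oracle.

(b) Take $a\ge n^6$ and $\tau^2\in[\beta,\beta(1+n^{-3})]$. This set has prior mass at least $n^{-K}$, and on it (P3) gives $\mathbb E|V|\le Kn^{-3}$. All counts are at most $KL^2$. By Jensen's inequality and (14),
$$\Lambda\ge-\mathbb E|V|\sum_i(Y_i+\alpha)\ge-1.$$
Hence $\log BF\ge-KL$ for both (FB) and (EB). By (10), a rejected count must be at least $c\{\beta^2/(p\delta B)\}^{1/4}$. This exceeds $n^c$, because $C<1/2$ and $\delta,B\le KL$. No observed count is that large.

In both parts, $E_n^c$ changes the risk by $o(1)$. ∎

**Proof of Theorem 5.** *Step 1: the limiting criterion.* Define
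$$\psi(u)=\log\frac{q(\beta e^u)}{\rho},\qquad J(z,x)=\sup_{u\ge0}\{z\psi(u)-xu\},\qquad J(z,\infty)=0 .$$
The function $\psi$ is increasing and strictly concave, with $\psi'(u)=1-q(\beta e^u)$. So the maximizer is $u_*=\log_+\{(z-x)/(\beta x)\}$, and
$$\partial_xJ=-u_*,\qquad\partial_zJ=\psi(u_*)=\log\frac{\max(\rho,\,1-x/z)}{\rho}.\tag{27}$$
In particular, $\mathbb EJ(Z,x)=G(x)$. Put
$$\gamma_r=\frac{\alpha(\alpha+1)\rho^2}{r^5},\qquad\Phi(x)=G(x)-\frac{\gamma_r}{4x^4},\qquad\Phi(\infty)=0 .$$
If $r<r_*$, the unique maximizer of $\Phi$ on $(0,\infty]$ is $\infty$.

Suppose that $r>r_*$, so that $\sup\Phi>0$. We have $\Phi'(x)=x^{-5}\{\gamma_r-x^5U(x)\}$. The function $t\mapsto\log_+\{(e^t-1)/\beta\}$ is concave where it is positive, hence log-concave. The density of $\log Z$ is also log-concave. Convolution preserves log-concavity (Prékopa, 1973), so $x^5U(x)$ is a log-concave function of $\log x$. It is positive and tends to zero at both ends.

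Since $\Phi'$ is negative somewhere, its signs are $+,-,+$. The unique maximizer of $\Phi$ is therefore $x_r$. Moreover, $x_r$ lies below every mode of $x^5U(x)$ and tends to zero as $r\to\infty$. This gives the last sentence of the theorem.

*Step 2: reduction to deterministic sequences.* A signal count divided by $\delta$ converges in law to $Z$ and has bounded second moment. So there are events $E_n'\subset E_n$, with probability tending to one, on which the empirical law of the rescaled signal counts converges uniformly to that of $Z$ in the Wasserstein distance of order one. Fix any sequence of data sets in $E_n'$.

*Step 3: Pareto priors attain $\Phi$.* Fix $x\in(0,\infty)$ and put $a=x\delta$. Let $s$ be Pareto with index $a$ and mean $\beta$. Then $V=\log(1-1/a)+X/a$, where $X$ is standard exponential. We have
$$\mathbb E'\xi=O(e^{-c\delta}),\qquad\mathbb E'\xi^2=(1+o(1))a^{-2},\qquad|\mathbb E'\xi^j|\le K2^{-j}\delta^{-3}\quad(j\ge3).$$
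Since $A_2=\alpha(\alpha+1)/2$, Theorem 9 gives $\Lambda_0/(np\delta)\to-\gamma_r/(4x^4)$.

For any $u\ge0$, restricting to $V\in[u,u+1]$ gives $m(y)/f_\beta(y)\ge c\exp\{y\psi(u)-(a+\alpha)u\}$. Hence
$$\log\{m(y)/f_\beta(y)\}\ge\delta J(y/\delta,\,x+\alpha/\delta)-K .$$
Summing over the signals gives $\liminf\Lambda/(np\delta)\ge\Phi(x)$ for this prior. Letting the index tend to infinity with $n$ fixed also shows that $\Lambda(\hat\Pi)\ge-1$. Consequently,
$$\liminf\frac{\Lambda(\hat\Pi)}{np\delta}\ge\max_{(0,\infty]}\Phi.\tag{28}$$

*Step 4: no prior in $\mathcal M$ does better.* From $\Lambda(\hat\Pi)\ge-1$, (17) and (18), we get $H^2(m_{\hat\Pi},f_\beta)\le Kp\delta\le K\delta^{-4}$. By Theorem 8(a), $\hat\Pi$ is of log-concave type with $d(\hat\Pi)\le K/\delta$.

Let $\varphi_n$ be the piecewise linear function with
$$\varphi_n(y/\delta)=\delta^{-1}\log\{m_{\hat\Pi}(y)/f_\beta(y)\}.$$
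By (7), its slopes are $\log\{w_{\hat\Pi}(y)/\rho\}$. They are nondecreasing, start at $o(1)$, and are at most $B$. Also $\varphi_n(0)\to0$. Every subsequence therefore has a further subsequence along which $1/(\sigma\delta)\to x\in(0,\infty]$ and $\varphi_n$ converges locally uniformly to a convex Lipschitz function $\varphi$.

For $0<x'<x$,
$$f_s(y)/f_\beta(y)\le Ke^{y\psi(V_+)}\le K\exp\{\delta J(y/\delta,x')+x'\delta V_+\}.$$
By Lemma 11, $\mathbb Ee^{x'\delta V_+}$ is bounded, because $x'\delta\sigma\to x'/x<1$ and $\delta|\mathbb EV|\le K$. Letting $x'\uparrow x$ gives $\varphi\le J(\cdot,x)$.

Next, $\mathbb E'\xi^2=\mathbb EV^2+O(\delta^{-3})\ge\sigma^2-K\delta^{-3}$. Keeping only the term $j=2$ in (13), we obtain
$$\limsup\frac{\Lambda(\hat\Pi)}{np\delta}\le\mathbb E\varphi(Z)-\frac{\gamma_r}{4x^4}\le\Phi(x).$$
Comparison with (28) shows that $x$ maximizes $\Phi$ and that $\mathbb E\varphi(Z)=\mathbb EJ(Z,x)$. Both functions are continuous and $Z$ has full support, so $\varphi=J(\cdot,x)$.

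*Step 5: the risk.* Slopes of convergent convex functions converge wherever the limit is differentiable. By (27),
$$w_{\hat\Pi}(\lfloor z\delta\rfloor)\to\max(\rho,\,1-x/z)\qquad\text{for every }z>0.$$
So the rejection threshold, divided by $\delta$, tends to $x/(1-\zeta)$. By Step 1 this limit does not depend on the subsequence. The fraction of missed signals therefore converges to the right side of (12), uniformly on $E_n'$.

On all of $E_n$, (10) shows that the threshold is at least $c\delta$, so no null is rejected. Hence $E_n\setminus E_n'$ contributes $o(np)$ to the risk, and $E_n^c$ contributes $o(1)$. ∎

**Proof of Theorem 6.** By Theorem 10 and (6),
$$R_{\rm Opt}\le R\le np\{g(Y\le k_n)+o(1)\}=R_{\rm Opt}+o(np).$$
Under Assumption 2, $R_{\rm Opt}\asymp np$. ∎

### 6.2 Priors that belong to the class $\mathcal M$

Let the variables $\Gamma_a$ be independent, with $\Gamma_a\sim Ga(a,1)$. The density of $\log\Gamma_a$ is proportional to $\exp(at-e^t)$, which is log-concave. Hence every constant multiple of a product of powers of such variables is of log-concave type.

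- **Three parameter beta normal.** Here $\lambda^2=\Gamma_{a_1}/\Gamma_{a_2}$. For $a_1=a_2=a$ we have $x^{a+1}\pi_a(x)\propto(1+1/x)^{-2a}$, which gives (P2). The variable $\log(\Gamma_a/a)$ has mean and variance $O(1/a)$, which gives (P3).
- **Inverse Gamma.** Here $\lambda^2=a/\Gamma_a$ and $x^{a+1}\pi_a(x)\propto e^{-a/x}$. Properties (P2) and (P3) follow in the same way.
- **Pareto.** Here $\log\lambda^2$ is exponential with mean $1/a$, and (P1)–(P3) are immediate.
- **Generalized double Pareto.** Here $\lambda^2$ is a constant multiple of $\Gamma_1/\Gamma_{a_1}^2$.
- **Gauss hypergeometric.** The density of $s$ is proportional to
$$s^{a_2-1}(1+s)^{-a_1-a_2}\Big(\frac{1+s}{\tau^2+s}\Big)^{\gamma}.$$
It is nonincreasing for $a_2\le1$, $\tau\le1$ and every $\gamma\ge0$. Datta and Dunson take $a_1=a_2=1/2$.
- **Extremely heavy-tailed.** The local density $\gamma(1+x)^{-1}\{1+\log(1+x)\}^{-1-\gamma}$ is decreasing.
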